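# PAC Learning of Stationary Equilibria without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of learning a stationary Nash equilibrium (NE) of a discounted general-sum stochastic game when each player draws its own samples and the players cannot communicate. This setting was left open by Subramanian, Sinha and Mahajan. Without shared randomness the task is impossible: every protocol fails with probability at least $1/2$ on some four-state game, however many samples it uses. With a short shared seed, and any fixed numbers of players and actions,
$$\widetilde\Theta\!\left(\frac{S^2}{(1-\gamma)^3\,\varepsilon^2\,\delta^2}\right)$$
samples per player are necessary and sufficient to obtain an $\varepsilon$-NE on $S$ states with probability $1-\delta$. Our protocol builds on the two-way equilibrium transfer of He and Parker. It uses the slack between exact and approximate equilibria to let the players agree first on where to sample and then on what to play. The players also attain near-optimal welfare, or agree that a prescribed class of profiles contains no exact NE.

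## 1 Introduction

A learned equilibrium is useful only if all players act on the same one. Model-based guarantees for general-sum stochastic games ensure this by giving the data to a single planner. Agents trained separately, each with its own simulator, have no such planner. Subramanian, Sinha and Mahajan [2, §2.4] single out this case as the more interesting one, and leave it untreated because equilibria need not be unique. We answer the resulting question: *can players who learn from independent samples reach an equilibrium without exchanging messages, and how many samples do they need?*

Our starting point is the centralised learner of He and Parker [1]. Their analysis transfers equilibria in two directions. An exact NE survives every model consistent with enough data, up to a small loss of Nash margin. Conversely, any profile that survives is an approximate NE of the true game. They use the first direction to certify non-existence and the second to certify a solution. We use the gap between the two as room for agreement. Two obstacles arise.

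**1) Equilibria cannot be selected continuously.** As the model varies, one equilibrium can disappear while a distant one remains. Players with nearly identical estimates can therefore choose incompatible strategies.

**2) Agreement is needed at all states at once.** There are $\exp(\widetilde O(S))$ candidate solutions, each subject to $\Theta(S)$ local checks. Generic selection rules need every check to precision about $1/S$, which costs $S^3$ samples in total. Only a few checks need such precision for any likely candidate, but which ones depends on the candidate.

**Contributions.** For $N$ players with at most $k$ actions each, and $H=1/(1-\gamma)$, we give a protocol using $\widetilde O(N^4S^2k^{N+1}H^3/(\varepsilon^2\delta^2))$ samples per player (Theorem 1). Its main component is a selection rule that chooses the critical checks in stages and concentrates samples on them (Proposition 1). We prove a lower bound that matches in $S,H,\varepsilon$ and $\delta$ up to logarithms, even against adaptive sampling, and show that the shared seed is indispensable (Theorem 2).

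**Related work.** *Centralised learning* with a generative model has been studied for Markov decision processes (MDPs) [4, 5], zero-sum games [6] and general-sum games [2]. He and Parker [1] treat trajectory samples, welfare and non-existence. In all these works one learner sees all the data. *Independent learning* [16, 17] lets the players adapt to one another through joint play, which is unavailable here.

*Replicable learning* [7] asks two runs with a common seed to return the same output. For MDPs, quadratic dependence on $S$ is attainable [9, 11]; see also [10]. These methods exploit the uniqueness of the optimal value function, which general-sum games lack. The closest general tool is the finite-class learner of Bun et al. [8], whose cost is quadratic in the logarithm of the class size. Paying that cost for every check gives the cubic bound above. Hopkins et al. [12] relate replicable estimation of many coins to the surface area of tilings. Our lower bound follows this geometric viewpoint, which also appears in the study of foams [25]. It needs a separate argument because our players need not return identical outputs and may use mixed equilibria.

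*Coordination from private information* is the subject of global games [14] and zero-shot coordination [15]. Bubeck and Budzinski [13] use shared randomness to overcome a topological obstruction in two-player bandits. Work on the communication complexity of NE [18] concerns privately known payoffs rather than sampling error.

*Tools* that we borrow include the exponential mechanism [19], nested logit choice [20], correlated sampling [21], on-demand sampling [24], the total-variance argument [4] and Newman's seed reduction [22].

## 2 Preliminaries

**Definition 1 (Stochastic game).** A game has $N$ players and $S$ states. At state $s$, player $i$ has an action set $A_i(s)$ of size at most $k$. The players choose simultaneously. A joint action $a$ gives rewards $r_i(s,a)\in[0,1]$ and a successor $s'\sim P(s,a)$. As in [1], a pair $(s,a)$ is called a *slot*.

**Objectives.** Fix $\gamma\in[0,1)$ and put $H=1/(1-\gamma)$. Under a strategy profile $\sigma$, the utility of player $i$ from $s$ is $u_i(\sigma\mid s)=\mathbb E\sum_{t\ge0}\gamma^t r_i(s_t,a_t)$. The *welfare* is $W(\sigma)=\frac1N\sum_i u_i(\sigma\mid\bar s)$ for a designated state $\bar s$.

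**Solution concepts.** A *stationary* strategy draws its action from a distribution $\sigma_i(\cdot\mid s)$ depending only on the current state. A stationary profile is an *$\varepsilon$-NE* if
$$u_i(\sigma_i',\sigma_{-i}\mid s)\le u_i(\sigma\mid s)+\varepsilon$$
for every player $i$, every state $s$ and every history-dependent deviation $\sigma_i'$. In the terminology of [1], its Nash margin is at least $-\varepsilon$. Every finite discounted game has an exact NE, meaning one with $\varepsilon=0$ [3].

The notation $\widetilde O$ hides polylogarithmic factors in $N,S,k,H,1/\varepsilon$ and $1/\delta$.

## 3 PAC coordination

**Game setting.** The players know everything except $P$. They share a random *seed* whose law does not depend on $P$.

**Learning.** Each player has its own generative model, which returns an independent successor for any queried slot. A player makes at most $T$ adaptive queries and may use private coins. It sees nothing of the other players' queries, samples or outputs. It then outputs its own stationary strategy.

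**Definition 2 (PAC coordination).** A protocol is *$(\varepsilon,\delta)$-PAC* if, for every $P$, the output strategies together form an $\varepsilon$-NE with probability at least $1-\delta$.

**Remark 1.** In a two-player zero-sum game, equilibrium strategies are interchangeable, so each player can solve its own model. Interchangeability already fails when the players have identical rewards.

## 4 PAC coordination guarantees

The upper bound has three steps. Section 4.1 reduces the equilibrium conditions to local statistical checks. Section 4.2 shows how independent learners can select the same candidate passing all checks. Section 4.3 combines the two. Throughout, $0<\varepsilon\le H$ and
$$\lambda=\frac{\varepsilon}{28H^2},\qquad h=\frac{\lambda}{16}.$$
We fix a known nonempty class $\Pi$ of stationary profiles, such as all profiles or all pure profiles.

### 4.1 Local checks and equilibrium transfer

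A *candidate* is a pair $x=(\sigma,V)$ with $\sigma\in\Pi$ and claimed values $V_i(s)\in[0,H]$. A *check* is a triple $j=(s,i,b)$ with $b\in A_i(s)$. There are $m\le NSk$ checks.

For check $j$, set $a_i=b$ and draw $a_{-i}\sim\sigma_{-i}(\cdot\mid s)$ and $s'\sim P(s,a)$. Put
$$\zeta=r_i(s,a)+\gamma V_i(s')-V_i(s)\in[-H,H],\qquad \nu_j(x)=\mathbb E\zeta^2.$$
The *residual* $\rho_j(x)$ is $|\mathbb E\zeta|$ if $\sigma_i(b\mid s)>0$, and $\max(\mathbb E\zeta,0)$ otherwise. The following is a local, variance-sensitive form of the transfer principle of [1].

**Lemma 1 (Two-way transfer).** *There is a set $X$ of candidates, independent of $P$, with $\ln|X|=\widetilde O(NSk)$, such that:*

1. *For each exact NE $\sigma^\star\in\Pi$, some $x=(\sigma,V)\in X$ has $\rho_j(x)\le\lambda H/8$ for all $j$, and $|V_i(s)-u_i(\sigma^\star\mid s)|\le h$ for all $i,s$.*
2. *If $x=(\sigma,V)$ has $\rho_j(x)\le\lambda(H+\nu_j(x))$ for all $j$, then $\sigma$ is an $\varepsilon$-NE and $|V_i(s)-u_i(\sigma\mid s)|\le\varepsilon/2$ for all $i,s$.*

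*Proof sketch.* The first part follows by rounding. For the second, the discounted sum of the errors $\zeta$ telescopes, and the discounted sum of their second moments is $O(H^2)$. See Appendix A.

**Lemma 2 (Local tests).** *For each check $j$ there is a random object $y$, called a draw, that costs $O(k^{N-1}H^3/\varepsilon^2)$ samples, and a test $f_j(x,y)\in\{0,1\}$ defined for all $x\in X$. Its rejection probability $q_j(x)=\mathbb E f_j(x,y)$ satisfies*
$$\rho_j(x)\le\lambda H/8\ \Rightarrow\ q_j(x)\le\tfrac18,\qquad \rho_j(x)>\lambda(H+\nu_j(x))\ \Rightarrow\ q_j(x)\ge\tfrac78.$$

*Proof sketch.* Estimate both moments of $\zeta$ and apply Chebyshev's inequality. See Appendix A.

### 4.2 Selection

The next result holds for any finite set $X$ and any $m$ tests, each with its own source of independent draws.

**Proposition 1 (Common selection).** *Let $\delta\in(0,1)$, and let $D=2^L\ge\max\{4,m,\ln|X|\}$ with $L$ an integer. Suppose some $x^\circ\in X$ has $\max_j q_j(x^\circ)\le1/2$. Algorithm 1 uses $O(D^2\delta^{-2}\ln^7(D/\delta))$ draws in total. There is an element $x^\star$, determined by the seed and the laws of the draws, such that with probability at least $1-\delta$ the algorithm returns $x^\star$ and $\max_j q_j(x^\star)\le3/4$.*

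The parameters are
$$\Lambda=2\ln\frac{16D^2}{\delta},\quad \eta=\frac1{8\Lambda D^2},\quad R=\Big\lceil32(L+1)^2\ln\frac1\eta\Big\rceil,\quad n=\Big\lceil\frac{400(L+1)^2\Lambda D}{\delta^2}\Big\rceil.$$

**Levels.** We divide the slack between $1/2$ and $3/4$ using the thresholds
$$t_\ell=\frac12+\frac{2\ell+1}{8(L+1)},\qquad \ell=0,\dots,L.$$
A *block* consists of $R$ draws. Let $p_{j\ell}(x)$ be the probability that the average of $f_j(x,\cdot)$ over a block exceeds $t_\ell$.

**Selection tree.** A leaf is a tuple $\omega=(B_L,\dots,B_0,x)$, where $B_\ell$ is any set of checks. Its members are *flagged* at level $\ell$. A level-$\ell$ node is a prefix $(B_L,\dots,B_{\ell+1})$, so the root has level $L$. Its children append $B_\ell$, or $(B_0,x)$ when $\ell=0$. The cost of a leaf is
$$C(\omega)=\Lambda\sum_{\ell=0}^L2^\ell\Big(|B_\ell|+4\sum_{j\notin B_\ell}p_{j\ell}(x)\Big).\tag{1}$$
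Thus flagging a check has a fixed price, which is worth paying when the check exceeds the corresponding threshold.

For any function $C'$ on the leaves, set $F_{-1}[C']=-C'$. At a level-$\ell$ node $v$ with children $c$, define
$$F_\ell[C'](v)=2^\ell\ln\sum_c e^{F_{\ell-1}[C'](c)/2^\ell},\qquad Q[C'](c\mid v)=e^{(F_{\ell-1}[C'](c)-F_\ell[C'](v))/2^\ell}.\tag{2}$$
Each $Q[C'](\cdot\mid v)$ is a probability distribution. Early choices have a large temperature $2^\ell$ and tolerate rough estimates. They also tell the learner where the later choices will need more samples.

**Correlated sampling.** For each stage, the seed supplies fresh independent $\mathrm{Exp}(1)$ variables $\xi_c$. To sample from a distribution $Q$, choose the $c$ minimising $\xi_c/Q(c)$.

> **Algorithm 1 (Select).** Reserve an independent stream of blocks for each pair $(j,\kappa)$ with $0\le\kappa\le L$. Start at the root. For $\ell=L,\dots,0$:
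>
> 1. Set $n_{j\kappa}=2^\kappa n$ if $\kappa\ge\ell+2$ and $j\in B_{\kappa-1}$. Otherwise set $n_{j\kappa}=n$.
> 2. Estimate each $p_{j\kappa}(\cdot)$ by its frequency in the first $n_{j\kappa}$ blocks of its stream. Substitute into (1) to obtain $\widehat C_\ell$.
> 3. Move to a child of the current node by correlated sampling from $Q[\widehat C_\ell]$.
> 4. If $\sum_{\kappa\ge\ell}2^\kappa|B_\kappa|\ge D$, abort with an arbitrary output.
>
> Return the candidate at the leaf reached.

*Proof sketch for Proposition 1.* Compare the run with an ideal run that uses the true cost $C$. The function $F$ is convex in the costs and concave in the weights $e^{-C}$. These two properties bound the expected Kullback–Leibler (KL) divergence at every stage by $44\Lambda D/n$. The prices in (1) bound the number of extra blocks. See Appendix B.

### 4.3 PAC coordination

**Theorem 1 (PAC guarantee).** *There is a protocol in which each player draws*
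$$\widetilde O\!\left(\frac{N^4S^2k^{N+1}H^3}{\varepsilon^2\delta^2}\right)$$
*samples and, with probability at least $1-\delta$, all players obtain the same answer. That answer is one of the following:*

*(a) (Approximate equilibrium) An $\varepsilon$-NE $\sigma\in\Pi$ with $W(\sigma)\ge W(\sigma^\star)-\varepsilon$ for every exact NE $\sigma^\star\in\Pi$.*

*(b) (Non-existence certificate) A correct declaration that $\Pi$ contains no exact NE.*

*When $\Pi$ contains all stationary profiles, (b) is impossible and the protocol is $(\varepsilon,\delta)$-PAC.*

*Proof sketch.* The players agree on a welfare target by binary search with shared random thresholds. They then run Algorithm 1 on the candidates meeting that target. See Appendix C.

**Corollary 1 (Short seed).** *An $(\varepsilon,\delta)$-PAC protocol with this sample complexity needs only $O(\log(NSk^N/\delta)+\log\log(4H^2/\varepsilon))$ shared bits.*

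## 5 Lower bounds

**Theorem 2 (Cost of coordination).** *Let $N,k\ge2$, $S\ge4$, $\gamma\ge0.9$ and $\varepsilon\le H/240$. The following hold even for games with identical rewards and known transition support.*

1. *For any $T$, a protocol with $b$ shared bits fails on some game with probability at least $2^{-b-1}$.*
2. *With an unrestricted seed and $\delta\le1/32$, every $(\varepsilon,\delta)$-PAC protocol has $T=\Omega(S^2H^3/(\varepsilon^2\delta^2))$.*

*Proof sketch.* We build $\Theta(S)$ coordination games, each with one unknown parameter. Along most axis-parallel lines in parameter space, the probability of disagreement must rise to $1/2$. Fisher information limits how quickly it can change in all coordinates together. See Appendix D.

Theorems 1 and 2 match up to logarithms for every fixed $N,k\ge2$. A central planner can treat a game with identical rewards as an MDP and solve it with $\widetilde O(Sk^NH^3/\varepsilon^2)$ samples [5]. On such games, removing communication therefore costs a factor $\widetilde\Theta(S/\delta^2)$.

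## 6 Conclusion

Players who learn separately can reach a stationary equilibrium, provided they share a short random seed. The necessary and sufficient sample size is quadratic in the number of states and in $1/\delta$, while its dependence on accuracy and horizon is that of a single-agent problem. The welfare and non-existence guarantees of a central planner can be kept at the same rate. Appendix E lists what remains open.

## A Proofs for equilibrium transfer (Lemmas 1 and 2)

**Proof of Lemma 1.** Group the profiles of $\Pi$ by the integers $\lceil Nk\,\sigma_i(b\mid s)/h\rceil$, and keep one representative of each group. Let $X$ pair these representatives with all $V$ whose entries are multiples of $h$ in $[0,H]$. Then
$$|X|\le(Nk/h+2)^{NSk}(H/h+1)^{NS}.$$

*Part 1.* With its true values, $\sigma^\star$ has zero residuals, by the Bellman optimality equations of each player's best-response MDP. Round these values down to multiples of $h$, and replace $\sigma^\star$ by its representative.

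Rounding changes $\zeta$ by at most $h$. The representative has the same supports, and changes the law of $a_{-i}$ by at most $h$ in $L^1$. Each residual is therefore at most $h+Hh\le\lambda H/8$.

*Part 2.* We first prove a general bound. Let $U_t\in[0,H]$ be adapted to a filtration $(\mathcal F_t)$, and let $c_t\in[0,1]$. Suppose
$$\gamma U_{t+1}=U_t-c_t-Y_t,\qquad \mathbb E[Y_t\mid\mathcal F_t]\le\lambda\big(H+\mathbb E[Y_t^2\mid\mathcal F_t]\big).$$
Put $M=\sum_t\gamma^t\,\mathbb EY_t^2$, which is finite because $Y_t$ is bounded. Squaring the recursion gives
$$(c_t+Y_t)^2=\gamma^2U_{t+1}^2-U_t^2+2U_t(c_t+Y_t).$$
Since $\gamma^2\le\gamma$, the discounted sum of $\gamma^2U_{t+1}^2-U_t^2$ is nonpositive. Also $\mathbb E[U_t(c_t+Y_t)]\le H(1+\lambda H+\lambda\,\mathbb EY_t^2)$. Using $Y_t^2\le2(c_t+Y_t)^2+2$, we obtain
$$M\le4H^2(1+\lambda H)+4\lambda HM+2H.$$
As $\lambda H\le1/8$, this gives $M\le13H^2$. Hence
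$$\sum_t\gamma^t\,\mathbb EY_t\le\lambda(H^2+M)\le\varepsilon/2.\tag{3}$$

Now fix a player $i$ and an initial state $s$, and let the others follow $\sigma_{-i}$. Let $\mathcal F_t$ contain the history up to $s_t$ and player $i$'s action at time $t$. Write $r_t$ and $\zeta_t$ for that player's reward and error. The sum $\sum_t\gamma^t\,\mathbb E\zeta_t$ equals its utility minus $V_i(s)$.

For any strategy $\sigma_i'$, apply (3) with $(U_t,c_t,Y_t)=(H-V_i(s_t),\,1-r_t,\,\zeta_t)$. This gives $u_i(\sigma_i',\sigma_{-i}\mid s)\le V_i(s)+\varepsilon/2$.

Under $\sigma_i$ only supported actions occur, so (3) also applies with $(V_i(s_t),\,r_t,\,-\zeta_t)$. This gives $u_i(\sigma\mid s)\ge V_i(s)-\varepsilon/2$. Both claims follow. ∎

**Proof of Lemma 2.** Let $n_0=\lceil256/(\lambda^2H)\rceil=O(H^3/\varepsilon^2)$. A draw for $j=(s,i,b)$ consists of $n_0$ successors at each slot $(s,a)$ with $a_i=b$, together with $n_0$ private uniform random numbers.

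Given $x$, use the $t$-th number to choose $a_{-i}\sim\sigma_{-i}(\cdot\mid s)$, and read the $t$-th successor at the resulting slot. This produces $n_0$ independent copies of $\zeta$. Let $\hat\rho$ and $\hat\nu$ be their empirical residual and second moment. Set $f_j=1$ exactly when $\hat\rho>\frac\lambda2(H+\hat\nu)$.

Write $\rho=\rho_j(x)$ and $\nu=\nu_j(x)$. We have $\operatorname{Var}\zeta\le\nu$, $\operatorname{Var}(\zeta^2)\le H^2\nu$ and $(H+\nu)^2\ge4H\nu$. Chebyshev's inequality yields
$$\Pr\big[|\hat\rho-\rho|>\tfrac\lambda8(H+\nu)\big]\le\frac{16}{n_0\lambda^2H}\le\frac1{16},\qquad \Pr\big[|\hat\nu-\nu|>\tfrac12(H+\nu)\big]\le\frac H{n_0}\le\frac1{16}.$$
Outside these events, the rejection threshold lies between $\frac\lambda4(H+\nu)$ and $\frac{3\lambda}4(H+\nu)$. The test then accepts if $\rho\le\lambda H/8$ and rejects if $\rho>\lambda(H+\nu)$. ∎

## B Proofs for selection (Proposition 1)

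We first record the properties of the levels and of recursion (2). We then bound the effect of sampling error at one stage, and finally sum over the stages.

By Hoeffding's inequality, a block average deviates from its mean by at least $1/(8(L+1))$, in a given direction, with probability at most $\eta\le1/4$. Therefore:

- **(L1)** $p_{j\ell}(x^\circ)\le\eta$ for all $j,\ell$.
- **(L2)** If $\ell\ge1$ and $p_{j\ell}(x)>\eta$, then $p_{j,\ell-1}(x)\ge3/4$.
- **(L3)** If $q_j(x)>3/4$, then $p_{jL}(x)\ge3/4$.

For nonnegative leaf weights $w$, define
$$Z_0[w](v)=\sum_cw(c),\qquad Z_\ell[w](v)=\sum_c\sqrt{Z_{\ell-1}[w](c)}\quad(\ell\ge1).$$
Then $F_\ell[C']=2^\ell\ln Z_\ell[e^{-C'}]$. Write $F[C']$ for the value at the root, and $Q=Q[C]$ for the law of the path under the true cost.

**Lemma 3 (Properties of the tree).**

1. *$F_\ell[C']$ is convex and nonincreasing in $C'$, and $F_\ell[C'+a]=F_\ell[C']-a$ for constants $a$. It is concave as a function of the weights $e^{-C'}$.*
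2. *$Z_\ell$ is nondecreasing, subadditive and homogeneous of degree $2^{-\ell}$.*
3. *Every set $\mathcal A$ of leaves has $Q(\mathcal A)\le Z_L[e^{-C}\mathbf 1_{\mathcal A}]/Z_L[e^{-C}]$.*
4. *Let $\Gamma_\ell=F_\ell[C']-F_\ell[C]$. At a level-$\ell$ node $v$,*
$$2^\ell\,\mathrm{KL}\big(Q(\cdot\mid v)\,\|\,Q[C'](\cdot\mid v)\big)=\Gamma_\ell(v)-\sum_cQ(c\mid v)\,\Gamma_{\ell-1}(c).$$
*Consequently $\mathbb E_Q\Gamma_\ell\le F[C']-F[C]$.*

*Proof.* (1) Log-sum-exp is convex, increasing and commutes with constant shifts. For concavity, the map $(a_c)\mapsto(\sum_ca_c^{1/t})^t$ is concave and increasing on the positive orthant when $t\ge1$. By induction $e^{F_\ell}$ is concave in the weights, and hence so is its logarithm.

(2) Use induction and the corresponding properties of the square root.

(3) We show that $Q(\mathcal A\mid v)$ is at most the corresponding ratio of $Z_\ell$-values at every node. At level 0 there is equality. At a higher level, let $z_c$ and $z_c'\le z_c$ be the children's values without and with the indicator. Then $Q(c\mid v)=\sqrt{z_c}/\sum_{c'}\sqrt{z_{c'}}$. The claim follows from $z_c'/z_c\le\sqrt{z_c'/z_c}$.

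(4) The identity follows from (2). Since KL divergence is nonnegative, $\mathbb E_Q\Gamma_\ell$ is nondecreasing in $\ell$. ∎

The next function measures the checks that should have been flagged but were not:
$$I(\omega)=\Lambda\sum_{\ell=0}^L2^\ell\sum_j\mathbf 1\{j\notin B_\ell,\ p_{j\ell}(x)\ge3/4\}.$$

**Lemma 4 (Cost perturbations).** *We have $F[C/2]-F[C]\le D+2$ and $F[C-I]-F[C]\le1$. Moreover, $Q(C\ge\Lambda D)\le\delta/2$.*

*Proof.* By (L1), the leaf $(\emptyset,\dots,\emptyset,x^\circ)$ has cost at most $8\Lambda D^2\eta=1$. Thus $F[C]\ge-1$. Keeping only the prices of the flags in $C/2$ gives
$$F[C/2]\le\ln|X|+\sum_\ell2^\ell m\ln(1+e^{-\Lambda/2})\le D+2D^2e^{-\Lambda/2}\le D+1.$$
This proves the first bound.

For the second, subtract the summands of $I$ one at a time. Let $C'$ and $C''$ be the costs just before and just after subtracting the summand for $(j,\ell)$. For a leaf $\omega$ with $j\notin B_\ell$, let $\omega^+$ be obtained by adding $j$ to $B_\ell$. Only the $(j,\ell)$ summands of $C$ and $I$ depend on this flag. So whenever $C''(\omega)\ne C'(\omega)$,
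$$C''(\omega)-C'(\omega^+)=\Lambda2^\ell\big(4p_{j\ell}(x)-2\big)\ge\Lambda2^\ell.$$
Define $g(\omega)=e^{-C'(\omega^+)}$ if $j\notin B_\ell$, and $g(\omega)=0$ otherwise. Then
$$e^{-C''}\le e^{-C'}+e^{-\Lambda2^\ell}g.$$
At any level-$\ell$ node, $Z_\ell[g]$ is the part of the sum defining $Z_\ell[e^{-C'}]$ in which $j\in B_\ell$. Lemma 3(2) therefore gives
$$Z_\ell[e^{-C''}]\le(1+e^{-\Lambda})\,Z_\ell[e^{-C'}].$$
Thus $F_\ell$ rises by at most $2^\ell e^{-\Lambda}$ at each level-$\ell$ node, and the same holds for $F$ at the root. Summing over $(j,\ell)$ gives at most $2D^2e^{-\Lambda}\le1$.

Finally, $e^{-C}\mathbf 1\{C\ge\Lambda D\}\le e^{-\Lambda D/2}e^{-C/2}$. By Lemma 3(2) and (3),
$$Q(C\ge\Lambda D)\le\exp\Big(-\frac\Lambda2+\frac{D+2}D\Big)\le\frac\delta2.\qquad∎$$

**Lemma 5 (Per-stage error).** *Draw a level-$\ell$ node $v$ from $Q$, independently of the data, and form $\widehat C_\ell$ with the sample sizes prescribed at $v$. Then*
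$$\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid v)\,\|\,Q[\widehat C_\ell](\cdot\mid v)\big)\le44\Lambda D/n.$$

*Proof.* Fix a leaf $\omega$. It determines its level-$\ell$ ancestor, and hence the sample sizes $n_{j\kappa}$. The estimates of the $p_{j\kappa}(x)$ are independent binomial frequencies. In particular, $\mathbb E\widehat C_\ell(\omega)=C(\omega)$.

A frequency $\hat p$ from $n'$ trials with mean $p$ satisfies, for $\theta\ge0$,
$$\mathbb Ee^{-\theta\hat p}\le\exp\big(-n'p(1-e^{-\theta/n'})\big)\le\exp\Big(-\theta p+\frac{\theta^2p}{2n'}\Big).$$
With $\theta_\kappa=4\Lambda2^\kappa$, it follows that
$$\mathbb Ee^{-\widehat C_\ell(\omega)}\le e^{-C(\omega)+\psi(\omega)},\qquad \psi(\omega)=\sum_\kappa\sum_{j\notin B_\kappa}\frac{\theta_\kappa^2\,p_{j\kappa}(x)}{2n_{j\kappa}}.\tag{4}$$

Put $\alpha=4\Lambda2^\ell/n$ and $\beta=16\Lambda D/n$. We split the summands of $\psi$ into three groups.

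- If $\kappa\le\ell+1$ or $j\in B_{\kappa-1}$, then $\theta_\kappa/(2n_{j\kappa})\le\alpha$. These summands total at most $\alpha C(\omega)$.
- Among the others, those with $p_{j\kappa}(x)>\eta$ have $j\notin B_{\kappa-1}$ and, by (L2), $p_{j,\kappa-1}(x)\ge3/4$. Each is at most $8\Lambda^24^\kappa/n\le\beta\Lambda2^{\kappa-1}$. They total at most $\beta I(\omega)$.
- The rest have $p_{j\kappa}(x)\le\eta$ and $\theta_\kappa/(2n_{j\kappa})\le\beta$. They total at most $8\Lambda D^2\eta\beta=\beta$.

Thus $\psi\le\alpha C+\beta I+\beta$. Since $2\alpha+\beta\le1$,
$$C-\alpha C-\beta I=(1-2\alpha-\beta)\,C+2\alpha\,(C/2)+\beta\,(C-I)$$
is a convex combination. Lemma 3(1), Lemma 4 and $D\ge4$ give
$$F[C-\psi]-F[C]\le2\alpha(D+2)+2\beta\le44\cdot2^\ell\Lambda D/n.\tag{5}$$

Now fix $v$ and take expectations over the data. Concavity in the weights and (4) give $\mathbb EF_\ell[\widehat C_\ell](v)\le F_\ell[C-\psi](v)$. Convexity in the costs and unbiasedness give $\mathbb EF_{\ell-1}[\widehat C_\ell](c)\ge F_{\ell-1}[C](c)$ for each child $c$. By Lemma 3(4), the expected divergence at $v$ is at most
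$$2^{-\ell}\big(F_\ell[C-\psi](v)-F_\ell[C](v)\big).$$
Average over $v$, then apply the last assertion of Lemma 3(4) and (5). ∎

**Proof of Proposition 1.** Correlated sampling has the prescribed marginal law. For two positive distributions $Q_1,Q_2$ at total variation distance $t$, both choose $c$ with probability
$$\Big(\sum_{c'}\max\Big\{\frac{Q_1(c')}{Q_1(c)},\frac{Q_2(c')}{Q_2(c)}\Big\}\Big)^{-1}\ge\frac{\min\{Q_1(c),Q_2(c)\}}{1+t}.$$
Summing over $c$ shows that they disagree with probability at most $2t$.

Let the *ideal path* use the same seed and the true law $Q$, and let $x^\star$ be its final candidate. Its level-$\ell$ node is independent of the data and of the seed variables for stage $\ell$. By Lemma 5 and Pinsker's inequality, the learner's rule at that node differs from the ideal choice with probability at most
$$\sqrt{88\Lambda D/n}\le\frac{\delta}{2(L+1)}.$$
By Lemma 4 and a union bound, with probability at least $1-\delta$ all stages agree and the ideal leaf has cost below $\Lambda D$.

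Such a leaf has $\sum_\ell2^\ell|B_\ell|<D$, so the algorithm does not abort. It also has $B_L=\emptyset$ and $p_{jL}(x^\star)<1/4$ for every $j$. By (L3), $q_j(x^\star)\le3/4$.

On every run, the abort rule limits the number of blocks to
$$nm(L+1)+\sum_{\kappa}2^\kappa n|B_{\kappa-1}|\le nD(L+3),$$
where the sum covers the flags acted on before any abort. Multiplying by $R$ gives the stated number of draws. ∎

## C Proofs for PAC coordination (Theorem 1 and Corollary 1)

**Proof of Theorem 1.** Give $x=(\sigma,V)$ the integer label $\lfloor\sum_iV_i(\bar s)/(Nh)\rfloor$. Let $X_t$ contain the candidates with label at least $t$. Define
$$G(t)=\min_{x\in X_t}\max_jq_j(x),$$
with $G(t)=1$ if $X_t$ is empty.

*Ideal search.* Start with $t_-=-1$ and $t_+=\lfloor H/h\rfloor+1$. While $t_+-t_->1$, let $t=\lfloor(t_-+t_+)/2\rfloor$ and read a fresh uniform $\tau\in[1/4,1/2]$ from the seed. Set $t_-=t$ if $G(t)\le\tau$, and $t_+=t$ otherwise.

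This takes at most $r=\lceil\log_2(H/h+2)\rceil$ steps. At the end, $G(t_+)>1/4$, and either $t_-=-1$ or $G(t_-)\le1/2$.

*Protocol.* Put $\delta'=\delta/N$ and $\alpha=\delta'/(16r)$. Each player takes $\lceil\ln(8m|X|/\delta')/(2\alpha^2)\rceil$ draws per check and runs the search with empirical values of $q_j$. If $t_-=-1$, it declares non-existence. Otherwise it runs Algorithm 1 on $X_{t_-}$, with fresh draws, fresh seed variables and failure probability $\delta'/2$.

*Agreement.* By Hoeffding's inequality, all of a player's estimates are within $\alpha$ except with probability $\delta'/4$. In that case its estimate of $G$ is also within $\alpha$. Each comparison on the ideal search path is then changed with probability at most $4\alpha$. So the player follows the ideal search except with probability $\delta'/2$.

By Proposition 1 and a union bound over players, with probability at least $1-\delta$ all players obtain the same answer, and any returned candidate has $\max_jq_j\le3/4$.

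*Correctness of the output.* Let $\sigma^\star\in\Pi$ be an exact NE. By Lemmas 1 and 2, its candidate has $\max_jq_j\le1/8$. That candidate lies outside $X_{t_+}$, so its label is at most $t_-$. In particular $t_-\ge0$, which proves that a declaration of non-existence is correct.

A returned candidate $(\sigma,V)$ meets the hypothesis of Lemma 1(2), by Lemma 2. Hence $\sigma$ is an $\varepsilon$-NE, and
$$W(\sigma)\ge ht_--\varepsilon/2\ge W(\sigma^\star)-2h-\varepsilon/2\ge W(\sigma^\star)-\varepsilon.$$

*Sample complexity.* We may take $D=\widetilde O(NSk)$. Both phases use $\widetilde O(D^2N^2/\delta^2)$ draws, and each draw costs $O(k^{N-1}H^3/\varepsilon^2)$ samples. ∎

**Proof of Corollary 1.** We follow Newman [22]. Take the protocol above, with budget $T$, and put $\xi=\min\{\varepsilon/H^2,\delta/(NT)\}$. There is a set $\mathcal N$ of kernels that approximates every kernel within $\xi$ in $L^1$ at each slot, with $\ln|\mathcal N|\le S^2k^N\ln(S/\xi+2)$.

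Draw $K$ independent seeds, where $K$ is the least power of two exceeding $3\ln|\mathcal N|/\delta$. For a fixed kernel, their average failure probability exceeds $2\delta$ with probability at most $e^{-K\delta/3}$, by the Chernoff bound. Hence some list of $K$ seeds has average failure probability at most $2\delta$ throughout $\mathcal N$. Let the players share a uniform index into that list.

Replacing $P$ by its neighbour in $\mathcal N$ changes the joint law of the transcripts by at most $NT\xi/2\le\delta$ in total variation. By coupling trajectories, it changes every utility by at most $\sum_t\gamma^tt\xi/2\le\varepsilon/2$. The new protocol is therefore $(2\varepsilon,3\delta)$-PAC and uses $\log_2K$ shared bits. Rescaling $\varepsilon$ and $\delta$ finishes the proof. ∎

## D Proofs for the lower bounds (Theorem 2)

**Construction.** Let $\Delta=10\varepsilon\le H/24$ and $M=\lfloor(S-2)/2\rfloor$. For $z\in[-2,2]^M$, the game has states $c_g,d_g$ for $g\le M$ and absorbing states $\top,\bot$. An unused absorbing state is added if $S$ is odd. All players receive reward 1 at $\top$ and at each $d_g$, and 0 elsewhere.

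State $d_g$ moves to $\bot$ with probability $\theta(z_g)$ and otherwise stays put, where
$$\theta(z_g)=\frac1\gamma\Big(\frac1{H/2+2\Delta z_g}-\frac1H\Big).$$
Its value is $H/2+2\Delta z_g\in[H/3,2H/3]$. We have $1/(2H)\le\theta\le2/9$ and $|\theta'|\le20\Delta/H^2$. The Fisher information about $z_g$ in one sample is therefore
$$\frac{\theta'^2}{\theta(1-\theta)}\le J:=\frac{1600\Delta^2}{H^3}.$$

Only players 1 and 2 have choices, and only at the states $c_g$:

| Joint action | Successor | Expected value of successor |
|---|---|---|
| $(1,1)$ | $d_g$ | $H/2+2\Delta z_g$ |
| $(1,0)$ or $(0,1)$ | $d_g,\top,\bot$ with probabilities $\frac12,\ \frac14-\frac\Delta H,\ \frac14+\frac\Delta H$ | $H/2+\Delta(z_g-1)$ |
| $(0,0)$ | $\top,\bot$ with equal probability | $H/2$ |

The transition support does not depend on $z$.

Write $\sigma_i(g)$ for the probability that player $i$ chooses action 1 at $c_g$. The advantage of action 1 over action 0 is $\gamma\Delta\,(z_g+2\sigma_{3-i}(g)-1)$. If the bracket is at least $1/2$ and $\sigma_i(g)\le3/4$, then player $i$ gains at least $\gamma\Delta/8>\varepsilon$ by deviating. The symmetric statement holds when the bracket is at most $-1/2$.

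Call a player *high* at $g$ if $\sigma_i(g)>3/4$, and *low* if $\sigma_i(g)<1/4$. Every $\varepsilon$-NE thus satisfies:

- **(E1)** If $z_g\ge0$, both players are high at $g$ or neither is. If $z_g\le0$, both are low at $g$ or neither is.
- **(E2)** If $z_g\ge3/2$, both are high at $g$. If $z_g\le-3/2$, both are low at $g$.

**Crossing argument.** Fix the seed, an index $g$, and all coordinates other than $z_g$. The two players' outputs are now independent. Let $a_+(z_g)$ and $a_-(z_g)$ be the probabilities that player 1 is high and low at $g$. They are continuous, being polynomials in $\theta(z_g)$.

Suppose the failure probability is below $1/2$ somewhere in $[3/2,2]$ and somewhere in $[-2,-3/2]$. By (E2), $a_+>1/2$ at the first point and $a_->1/2$ at the second. Since $a_+(0)+a_-(0)\le1$, either $a_+=1/2$ somewhere in $[0,2]$, or $a_-=1/2$ somewhere in $[-2,0]$. By independence, the corresponding clause of (E1) is violated there with probability exactly $1/2$.

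**Proof of part 1.** For every fixed seed, the crossing argument gives a game on which the conditional failure probability is at least $1/2$. Some value of a $b$-bit seed has probability at least $2^{-b}$. ∎

**Proof of part 2.** Let $z$ be uniform on $[-2,2]^M$ and independent of the seed. Let $\phi(z)$ be the failure probability given $z$ and the seed, so that $\mathbb E\phi\le\delta$.

For a sign vector $e\in\{+,-\}^M$, let $\mathcal D_e$ be the event that, for some $g$, exactly one player is high (if $e_g=+$) or exactly one is low (if $e_g=-$). This event depends only on the outputs. Let $f_e(z)$ be its probability given $z$ and the seed. By (E1), $f_e\le\phi$ on the closed orthant with signs $e$. On the interior of that orthant, write $f=f_e$.

*The gradient is small.* Fix $u\in\{-1,1\}^M$. The derivative of $f_e$ in direction $u$ equals $\mathbb E[\mathbf 1_{\mathcal D_e}Y]$, where $Y$ is the directional derivative of the log-likelihood of the two transcripts. Even under adaptive sampling, $Y$ is a sum of at most $2T$ martingale differences, each with conditional variance at most $J$. Cauchy–Schwarz and maximisation over $u$ give
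$$\|\nabla f_e\|_1\le\sqrt{2TJ}.\tag{6}$$

*The function must vary.* Fix $g$. Call a choice of the seed and the other coordinates *good* if the average of $\phi$ over $z_g$ is below $1/16$. By Markov's inequality, this has probability at least $1-16\delta\ge1/2$.

Each of $[3/2,2]$ and $[-2,-3/2]$ is an eighth of the line, so a good line meets the hypothesis of the crossing argument. One of its two halves, with sign vector $e$, therefore contains a point where $f_e\ge1/2$. The average of $\phi$ on that half is below $1/8$, so it also contains a point where $f_e<1/4$. Consequently
$$\int_{-2}^2\mathbf 1\{f>1/4\}\,|\partial_gf|\,dz_g\ge\frac14.$$
Since $z_g$ has density $1/4$, we obtain $\mathbb E[\mathbf 1\{f>1/4\}\,|\partial_gf|]\ge1/32$.

*Combining the bounds.* Sum over $g$, and use (6) together with $\Pr(f>1/4)\le4\delta$. This gives
$$\frac M{32}\le4\delta\sqrt{2TJ}.$$
As $M\ge S/5$,
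$$T\ge\frac{M^2}{2^{15}\delta^2J}=\Omega\!\left(\frac{S^2H^3}{\varepsilon^2\delta^2}\right).\qquad∎$$

## E Limitations

**Generative access.** Each player can query any slot. We isolate the cost of agreement and do not address decentralised exploration along trajectories.

**Equilibrium at every state.** As in [1, 2], the equilibrium conditions must hold from all states. The lower bound uses this requirement.

**Players and actions.** The bounds match in $S,H,\varepsilon$ and $\delta$ up to logarithms. We do not determine the optimal dependence on $N$ and $k$.

**Computational complexity.** Algorithm 1 sums over an exponentially large tree, so the guarantee is statistical. Computing an approximate stationary equilibrium is PPAD-hard even when the game is known [23].
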